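\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SAT}{\text{\texttt{SAT}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\LL}{\mathcal{L}}

\title{Degrees of Freedom for Critical Random $k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degrees of freedom of a random $k$-SAT formula count how many of its $n$ variables can be given prescribed truth values before satisfiability is lost. Basse-O'Connor and Skjøtt showed that for critical random $2$-SAT this number is $n^{1/3}$ up to sub-polynomial factors. We determine its exact order for every fixed $k\ge2$ and every number $m=\Theta(n)$ of clauses at which the probability of satisfiability stays bounded away from zero. Let $\Delta$ be the larger of the width of the scaling window and the distance from $m$ to its center. The answer is $\sqrt\Delta$ for $k=2$ and $\min\{\Delta,n^{1-1/k}\}$ for $k\ge3$. In particular, inside its scaling window random $k$-SAT has $\sqrt n$ degrees of freedom for every $k\ge3$. We also show that critical random $2$-SAT with $f$ fixed variables, $n^{1/3}\ll f\ll n$, is satisfiable with probability $\exp(-(2+o(1))(f/3)^{3/2}/\sqrt n)$.
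\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A $k$-clause is a disjunction of $k$ literals on distinct Boolean variables. The random $k$-SAT model $F_k(n,m)$ is the law of a conjunction $\Phi$ of $m$ independent clauses, each uniform among the $2^k\binom nk$ possible $k$-clauses on $n$ variables. We write $\Phi\in\SAT$ if some assignment makes $\Phi$ true.

For each $k\ge2$ there is a constant $\alpha_k>0$ such that $\Phi$ is satisfiable with high probability (w.h.p.) when $m/n\to\alpha<\alpha_k$, and unsatisfiable w.h.p.\ when $m/n\to\alpha>\alpha_k$. The value $\alpha_2=1$ goes back to \cite{CR92,Goe96}, and large $k$ was treated in \cite{DSS22}. The general case is a recent result of Carenini \cite{Car26b}, with another proof in \cite{Ope26a}. The range of $m$ over which the transition takes place is called the scaling window. Its width is of order $n^{2/3}$ for $k=2$, see \cite{BBC01}, and of order $n^{1/2}$ for $k\ge3$, see \cite{Wil02,Ope26b,Ope26c}.

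One way to measure how much room a satisfiable formula has left is to fix some variables without looking at it. The number of variables that can be fixed in this way was named the \emph{degrees of freedom} by Basse-O'Connor, Overgaard and Skjøtt \cite{BOS25}. They found the order $n^{1/2}$ for $k=2$ at densities $0<\alpha<1$, and $n^{2/3}$ for $k=3$ at densities $0<\alpha<3.145$. Basse-O'Connor and Skjøtt \cite{BS25} then proved that for $k=2$ the exponent drops to $1/3$ at the critical point $m=n$.

In this paper we extend the theorem of \cite{BS25} to every clause length, with no loss in the order, and we follow the degrees of freedom all the way from the under-constrained regime into the scaling window.

\subsection{Main result}

Literals are identified with the elements of $\pm[n]=\{\pm1,\dotsc,\pm n\}$. A set $\LL\subseteq\pm[n]$ is \emph{consistent} if it contains no pair $\{\ell,-\ell\}$. In that case $\Phi_\LL$ denotes the formula $\Phi$ with all literals of $\LL$ set to true. For $\Phi\sim F_k(n,m)$ and $|\LL|=f$, put
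\[
P(m,f)=\PP(\Phi_\LL\in\SAT),\qquad P(m)=P(m,0),\qquad m_k=\max\{m:P(m)\ge\tfrac12\}.
\]
By symmetry, $P(m,f)$ does not depend on the choice of $\LL$. All these quantities depend on $n$.

A sequence $m=m(n)$ is \emph{admissible} if $\liminf m/n>0$ and $\liminf P(m)>0$. It is \emph{critical} if in addition $\limsup P(m)<1$, that is, if it stays inside the scaling window. Examples are $m=n$ for $k=2$ and $m=m_k$ for $k\ge3$.

\begin{definition}\label{def}
Let $m$ be admissible. We say that $F_k(n,m)$ has $f_\star=f_\star(n)$ degrees of freedom if the following holds for every integer sequence $0\le f\le n$.
\begin{enumerate}[label=(\arabic*)]
\item If $f/f_\star\to0$, then $P(m)-P(m,f)\to0$.
\item If $f/f_\star\to\infty$, then $P(m,f)\to0$.
\end{enumerate}
\end{definition}

When $P(m)\to1$ this is the definition in \cite{BOS25}. It implies the weak notion of \cite{BS25}, which concerns only $f=O(f_\star n^{-\varepsilon})$ and $f=\Omega(f_\star n^{\varepsilon})$. Set
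\begin{equation}\label{eq Delta}
\Delta=\max\{n^{2/3},\,n-m\}\quad\text{if }k=2,\qquad\quad
\Delta=\max\{n^{1/2},\,m_k-m\}\quad\text{if }k\ge3.
\end{equation}

\begin{theorem}\label{thm main}
Fix $k\ge2$ and let $m$ be admissible. Then $F_k(n,m)$ has
\[
f_\star=\begin{cases}\sqrt\Delta,&k=2,\\ \min\{\Delta,\,n^{1-1/k}\},&k\ge3,\end{cases}
\]
degrees of freedom. In particular, if $m$ is critical, then there are $n^{1/3}$ degrees of freedom for $k=2$ and $n^{1/2}$ degrees of freedom for every $k\ge3$.
\end{theorem}

The main theorem of \cite{BS25} is the weak form of the case $k=2$, $m=n$. The next two theorems describe how satisfiability is lost. We write $a\ll b$ for $a/b\to0$.

\begin{theorem}\label{thm two}
Let $k=2$, and put $d=n-m$ and $\Lambda=|d|+\sqrt{nf}$. Assume that
\begin{equation}\label{eq assumptions}
n^{2/3}\ll\Lambda\ll n\qquad\text{and}\qquad d\ge-o(\Lambda).
\end{equation}
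Then
\[
\log P(m,f)=-(1+o(1))I+o(1),\qquad\text{where}\quad I=\max_{\theta\ge0}\big(f\theta-d\theta^2-n\theta^3\big).
\]
In particular, if $m=n+O(n^{2/3})$ and $n^{1/3}\ll f\ll n$, then
\begin{equation}\label{eq critical rate}
P(m,f)=\exp\bigg(-\Big(\frac{2}{3\sqrt3}+o(1)\Big)\frac{f^{3/2}}{\sqrt n}\bigg),
\end{equation}
and if $n^{2/3}\ll n-m\ll n$ and $f/\sqrt{n-m}\to\beta\in[0,\infty)$, then $P(m,f)\to e^{-\beta^2/4}$.
\end{theorem}

\begin{theorem}\label{thm three}
Fix $k\ge3$ and let $m$ be admissible with $\Delta\gg\sqrt n$.
\begin{enumerate}[label=(\arabic*)]
\item If $\Delta\gg n^{1-1/k}$, then for every sequence $f$,
\begin{equation}\label{eq profile}
P(m,f)=\exp\Big(-m\Big(\frac f{2n}\Big)^k\Big)+o(1).
\end{equation}
\item If $\Delta=O(n^{1-1/k})$, then there is a sequence $f_c=\Theta(\Delta)$ such that, for each fixed $\delta\in(0,1)$, equation \eqref{eq profile} holds when $f\le(1-\delta)f_c$, while $P(m,f)\to0$ when $f\ge(1+\delta)f_c$.
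\end{enumerate}
\end{theorem}

\subsection{Related work}

\begin{remark}
The theorems compare with earlier results on degrees of freedom as follows.
\begin{itemize}
\item For $k=2$, the strongest earlier result we know of is due to Ravelomanana \cite[Cor.~5.20]{Rav26}. It identifies the limit of $P(m,f)$ when $m=n+xn^{2/3}+O(1)$ and $f/n^{1/3}$ has a finite limit. We therefore do not claim the exact scale $n^{1/3}$ inside the $2$-SAT window as new. That corollary concerns $\Lambda=O(n^{2/3})$, whereas Theorem \ref{thm two} concerns $\Lambda\gg n^{2/3}$. Theorem \ref{thm two} fills the gap between the window and the fixed densities of \cite{BOS25}, and \eqref{eq critical rate} gives the rate of the convergence to zero proved in \cite{BS25}.
\item For $k\ge3$ we know of no earlier result that determines the degrees of freedom at or near criticality. Since $m_k/n\to\alpha_k$, Theorem \ref{thm three} (1) gives $P(m,f)\to\exp(-\alpha(\beta/2)^k)$ whenever $m/n\to\alpha\in(0,\alpha_k)$ and $f/n^{1-1/k}\to\beta$. In \cite{BOS25} this was proved for $k=3$ and $\alpha<3.145$, and larger densities were left open.
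\item The thresholds in $f$ found in \cite{BOS25} are all coarse. Theorem \ref{thm three} (2) shows that for $k\ge3$ and $\sqrt n\ll\Delta\ll n^{1-1/k}$ the threshold is sharp: the probability falls from $1-o(1)$ to $o(1)$ at $f=(1+o(1))f_c$.
\end{itemize}
\end{remark}

As in \cite{BS25}, the proof for $k=2$ uses unit propagation. We process one literal at a time, which is classical \cite{CF86,CR92}, and apply an exponential change of measure. A treatment of critical unit propagation by the methods of statistical physics appears in \cite{DM06}.

For $k\ge3$ we build on two ideas from work on the scaling window. The first is that short clauses can be compared with $k$-clauses through the number of frozen variables. It appears in \cite{Car26a,Ope26a,Ope26b} and has a predecessor in Friedgut's work \cite{Fri99}. The second, used in \cite{Ope26a,Ope26b,Ope26c}, is that the clauses around one variable act as a few independent $(k-1)$-clauses on the other variables. Now, fixing $f$ variables creates about $f$ clauses of length $k-1$. The sequential replacement lemma of \cite{Ope26b} trades these, at error $o(1)$, for $\omega(f^{k/(k-1)})$ clauses of length $k$. Inside the window this reaches only $f\ll n^{(k-1)/(2k)}$. We combine the two ideas into a contraction, which brings the cost down to the optimal $O(f)$. The known upper bound on the width of the window \cite{Ope26b,Ope26c} also follows from this estimate. For the lower bound we use Wilson's argument \cite{Wil02}.

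Some questions for $k\ge3$ are not answered here. We do not identify the limit of $P(m,f)$ when $m$ is critical and $f=\Theta(\sqrt n)$, and we do not show that $f_c/\Delta$ converges. Also, the window is centered at $m_k$, and we do not claim that $\lfloor\alpha_kn\rfloor$ lies inside it.

\section{Preliminaries}

\subsection{Notation and conventions}

Limits are taken as $n\to\infty$ with $k$ fixed, and inequalities are claimed for large $n$. We write $a\asymp b$ for $a=\Theta(b)$. The symbols $O_\PP$ and $o_\PP$ denote bounds in probability, and $\VV$ denotes variance. A clause $C$ always consists of literals on distinct variables, and $|C|\in[k]$ is its length. When proving a limit we may pass to subsequences. We can thus assume that any given ratio is either bounded or tends to infinity.

The function $P(m,f)$ is non-increasing in both arguments. Throughout,
\[
\rho=\frac1{2^k\binom nk},\qquad H=2^{k+2}n.
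\]
A union bound over assignments gives $P(m)\le2^n\exp(-m/2^k)$. Hence $m_k\le H/4$, and $m\le H/4$ when $m$ is admissible.

\subsection{The random SAT-problem}

Let $C_1,C_2,\dotsc$ be independent uniform $k$-clauses, and let $M$ be the least $m$ for which $C_1\wedge\dotsb\wedge C_m$ is unsatisfiable. Then $P(m)=\PP(M>m)$. Let $\Pi$ be an independent Poisson process of rate one, and put $\Phi^t=C_1\wedge\dotsb\wedge C_{\Pi(t)}$. Each possible clause then arrives at rate $\rho$, independently of the others. Let $T$ be the arrival time of $C_M$. The union bound and Doob's inequality give
\begin{equation}\label{eq clock}
\PP(T>H)\le2^ne^{-H/2^k}\le e^{-n},\qquad \sup_{t\le H}|\Pi(t)-t|=O_\PP(\sqrt n).
\end{equation}

We quote two results on random $2$-SAT.

\begin{fact}\label{fact two}
Let $k=2$.
\begin{enumerate}[label=(\arabic*)]
\item \cite[Thm.~1.1]{BBC01} If $(n-m)/n^{2/3}$ tends to $+\infty$, then $P(m)\to1$. If it tends to $-\infty$, then $P(m)\to0$. If it is bounded, then $P(m)$ is bounded away from $0$ and $1$.
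\item \cite[Thm.~1]{BOS25} If $m/n\to\alpha\in(0,1)$ and $f/\sqrt n\to\beta\in[0,\infty]$, then $P(m,f)\to\exp\big(-\frac{\alpha\beta^2}{4(1-\alpha)}\big)$.
\end{enumerate}
\end{fact}

Part (1) is stated in \cite{BBC01} for distinct clauses. It carries over because $O(n)$ independent $2$-clauses contain only $O_\PP(1)$ repetitions. We also need the perturbation formula and the Poincar\'e inequality for Poisson processes, see \cite[Ch.~18--19]{LP18}.

\begin{fact}\label{fact Poisson}
Let $\mu$ be a finite measure, and let $\eta_s$ be a Poisson process with intensity $s\mu$. For a bounded measurable function $G$ of point configurations, put $\nabla_xG(\eta)=G(\eta)-G(\eta+\delta_x)$. Then
\[
G(\emptyset)-\EE[G(\eta_1)]=\int_0^1\!\!\int\EE[\nabla_xG(\eta_s)]\,\mu(dx)\,ds,\qquad
\VV(G(\eta_1))\le\int\EE\big[(\nabla_xG(\eta_1))^2\big]\,\mu(dx).
\]
\end{fact}

\subsection{Fixing variables and the unit-propagation algorithm}\label{sec fixing}

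Let $\LL$ be consistent with $|\LL|=f$. A $k$-clause is \emph{satisfied} if it contains a literal of $\LL$, \emph{falsified} if all its literals lie in $-\LL$, and \emph{free} if it contains no fixed variable. Every other clause is \emph{shortened}: it turns into a clause of some length $j\in[k-1]$ on the $n-f$ remaining variables. Each such $j$-clause arises from exactly $\binom f{k-j}$ of the $k$-clauses.

Let $M_\LL$ be the least $m$ for which the free and shortened clauses among $C_1,\dotsc,C_m$ are unsatisfiable, and let $T_\LL$ be the corresponding arrival time. The probability that none of $C_1,\dotsc,C_m$ is falsified is
\begin{equation}\label{eq z}
z(m,f):=\Big(1-\rho\binom fk\Big)^m=\exp\Big(-m\Big(\frac f{2n}\Big)^k\Big)+o(1),\qquad(m\asymp n).
\end{equation}
The formula $\Phi_\LL$ is satisfiable exactly when no clause is falsified and $M_\LL>m$. Therefore
\begin{equation}\label{eq decomposition}
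z(m,f)-\PP(M_\LL\le m)\le P(m,f)\le\min\big\{z(m,f),\;\PP(M_\LL>m)\big\}.
\end{equation}

For $k=2$ we use the following algorithm. At the start the literals of $\LL$ are \emph{active} and all other variables are \emph{untouched}. In each step, take the active literal $\ell$ with the smallest variable, and inspect whether the clauses
\[
(-\ell\vee-\ell'),\quad\ell'\ne\ell\text{ active},\qquad\text{and}\qquad(-\ell\vee v),\ (-\ell\vee-v),\quad v\text{ untouched},
\]
are present. Stop with a \emph{conflict} if a clause of the first kind is present, or if both clauses of the second kind are present for some $v$. Otherwise declare $\ell$ \emph{processed}, and activate each literal $\pm v$ that was found together with $-\ell$. The algorithm \emph{succeeds} if it runs out of active literals without a conflict. No clause is inspected twice.

Every active literal is implied by $\LL$, so a conflict shows that $\Phi_\LL\notin\SAT$. After a success, a clause of $\Phi$ that contains the negation of a processed literal also contains a processed literal. To see this, consider the step at which the first of its variables was processed. Hence, after a success, $\Phi_\LL$ is satisfiable if and only if the sub-formula on the untouched variables is, and no clause of this sub-formula has been inspected. In particular,
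\begin{equation}\label{eq conflict}
P(m)-P(m,f)\le\PP(\text{conflict}).
\end{equation}
It also follows that a conflict occurs exactly when the literals reachable from $\LL$ by chains of implications form an inconsistent set. This event is preserved when clauses are added.

\subsection{Sketch of proof}

\emph{The case $k\ge3$.} We show that fixing a variable has about the same effect as adding a bounded number of clauses. One direction is easy, since a clause can be satisfied by fixing one of its variables. For the other direction, call the amount by which an extra clause brings forward the time of unsatisfiability its \emph{cost}. The cost of a literal is at most the cost of the few $(k-1)$-clauses that it creates. A clause of length at least two costs no more than its cheapest literal. Only a small fraction of the literals can be expensive, because a formula with linearly many frozen variables survives for a bounded expected time. So the mean cost $u$ of a literal satisfies $u\le K+u'/2$, where $u'$ is the same quantity in a slightly different model. Iterating gives $u=O(1)$, and then $M_\LL\ge M-O_\PP(f)$.

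\emph{The case $k=2$.} When $f$ is large, the algorithm avoids conflicts only by activating unusually few literals. We tilt the number of activated literals in each step so that the likelihood ratio telescopes. It then depends only on the number of steps, which obeys a law of large numbers under the tilted measure.

\section{Main decomposition of probability}

Here the theorems are reduced to six lemmas, whose proofs are given in Section \ref{sec proofs}.

\subsection{Technical lemmas}

The first lemma says that fixing a variable is at least as harmful as adding a clause, up to a small error.

\begin{lemma}\label{lem exchange}
For integers $m,f,g\ge0$ with $f+g\le n$,
\[
P(m,f+g)\le P(m+g,f)+g\Big(\frac{f+g}n\Big)^k.
\]
The last term tends to zero if $f+g=O(n^{1-1/k})$.
\end{lemma}

The second lemma describes the window. Part (1) is known from \cite{Ope26b,Ope26c} and part (2) is essentially due to \cite{Wil02}. Short proofs are included.

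\begin{lemma}\label{lem window}
Let $k\ge3$.
\begin{enumerate}[label=(\arabic*)]
\item $M=m_k+O_\PP(\sqrt n)$.
\item If $m$ is admissible and $0\le g\ll\sqrt n$, then $P(m)-P(m+g)\to0$.
\end{enumerate}
\end{lemma}

By Fact \ref{fact two} (1) and Lemma \ref{lem window} (1), a critical sequence has $\Delta\asymp n^{2/3}$ for $k=2$ and $\Delta\asymp n^{1/2}$ for $k\ge3$. So the last sentence of Theorem \ref{thm main} follows from the formula for $f_\star$. Fact \ref{fact two} (1) also shows that for $k=2$ an admissible sequence has $m\le n+O(n^{2/3})$.

\subsection{Decomposition of probability when many variables are fixed}

We start with $k=2$. Assume \eqref{eq assumptions}, and let $\theta$ denote the maximizer in the definition of $I$. Then
\begin{equation}\label{eq theta}
f=2d\theta+3n\theta^2,\qquad I=d\theta^2+2n\theta^3,\qquad d+3n\theta=\sqrt{d^2+3nf}\asymp\Lambda.
\end{equation}
Since $d=|d|-o(\Lambda)$, it follows that
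\begin{equation}\label{eq scales}
d+cn\theta\asymp\Lambda\ \text{ for each fixed }c>0,\qquad n\theta=O(\Lambda),\qquad\theta\asymp\frac f\Lambda,\qquad I\asymp\frac{f^2}\Lambda.
\end{equation}

\begin{lemma}\label{lem rate}
Let $k=2$ and $t=n-d$, where $d$ is real. If \eqref{eq assumptions} holds and $\liminf I>0$, then
\[
\log\PP\big((\Phi^t)_\LL\in\SAT\big)=-(1+o(1))I.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm two}]
In the two special cases, \eqref{eq theta} gives $I\sim2(f/3)^{3/2}/\sqrt n$ and $I\to\beta^2/4$, respectively. It remains to prove the general formula.

Suppose first that $\liminf I>0$. Put $\gamma=\Lambda/n$ and $h=n\gamma^{5/4}=o(\Lambda)$. By monotonicity and a Chernoff bound for $\Pi$,
\[
\PP\big((\Phi^{m+h})_\LL\in\SAT\big)-e^{-h^2/(3n)}\le P(m,f)\le\PP\big((\Phi^{m-h})_\LL\in\SAT\big)+e^{-h^2/(3n)}.
\]
Changing $d$ by at most $h$ preserves \eqref{eq assumptions}. As $\partial I/\partial d=-\theta^2$, it changes $I$ by $O(hf^2/\Lambda^2)=o(I)$. Moreover $h^2/n=n\gamma^{5/2}\gg I$, because $I=O(n\gamma^3)$. Lemma \ref{lem rate} now gives the claim.

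Suppose next that $I\to0$. Then $f^2\ll\Lambda$, so $\sqrt{nf}\ll n^{1/2}\Lambda^{1/4}\ll\Lambda$. Hence $d\sim\Lambda$ and $f\ll\sqrt d$. For each fixed $\beta>0$, the first case gives $P(m,f)\ge P(m,\lceil\beta\sqrt d\rceil)\to e^{-\beta^2/4}$. Thus $P(m,f)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}, condition (2) of Definition \ref{def}]
Let $f\gg f_\star$, and consider $k=2$. If $m/n\to\alpha<1$, apply Fact \ref{fact two} (2). Otherwise we may assume that $m\sim n$ and, by monotonicity, that $f\ll n$. Since $f\gg n^{1/3}$ and $d\ge-O(n^{2/3})$, Theorem \ref{thm two} applies. Both $f^2/\Delta$ and $f^2/\sqrt{nf}$ tend to infinity, so $I\asymp f^2/\Lambda\to\infty$.

Now let $k\ge3$. If $f\gg n^{1-1/k}$, then $P(m,f)\le z(m,f)\to0$. If $f=O(n^{1-1/k})$, then $f\gg\Delta$, and so $m+f-m_k\ge f-\Delta\gg\sqrt n$. Lemmas \ref{lem exchange} and \ref{lem window} (1) give $P(m,f)\le P(m+f)+o(1)\to0$.
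\end{proof}

\subsection{Decomposition of probability when few variables are fixed}

\begin{lemma}\label{lem success}
Let $k=2$, $m\le n+O(n^{2/3})$ and $f\ll n^{1/3}$. Then unit propagation succeeds w.h.p.
\end{lemma}

The next lemma is the main step for $k\ge3$.

\begin{lemma}\label{lem shift}
Let $k\ge3$ and $|\LL|=f=O(n^{1-1/k})$. There is a constant $K$ such that for all $g>0$,
\[
\PP(M-M_\LL\ge g)\le\frac{Kf}g+e^{-n}.
\]
\end{lemma}

If $\Delta\gg\sqrt n$, then $m=m_k-\Delta$. In that case Lemmas \ref{lem window} (1) and \ref{lem shift} show that $M_\LL>m$ w.h.p.\ whenever $f\ll\Delta$ and $f=O(n^{1-1/k})$. By \eqref{eq decomposition},
\begin{equation}\label{eq far}
P(m,f)=z(m,f)-o(1)\qquad\text{if }k\ge3,\quad\Delta\gg\sqrt n,\quad f\ll\Delta,\quad f=O(n^{1-1/k}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm main}, condition (1) of Definition \ref{def}]
Let $f\ll f_\star$, and consider $k=2$. If $m/n\to\alpha<1$, apply Fact \ref{fact two} (2). If $n^{2/3}\ll n-m\ll n$, then $P(m,f)\to1$ by Theorem \ref{thm two}. If $m=n+O(n^{2/3})$, apply \eqref{eq conflict} and Lemma \ref{lem success}.

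Now let $k\ge3$. Since $f\ll n^{1-1/k}$, we have $z(m,f)\to1$. If $\Delta\gg\sqrt n$, then \eqref{eq far} gives $P(m,f)\to1$. If $\Delta=O(\sqrt n)$, choose integers $g\ge1$ with $f\ll g\ll\sqrt n$. By \eqref{eq decomposition}, Lemma \ref{lem shift} and Lemma \ref{lem window} (2),
\[
P(m,f)\ge\PP(M_\LL>m)-o(1)\ge\PP(M>m+g)-o(1)=P(m)-o(1).\qedhere
\]
\end{proof}

\subsection{The threshold function for longer clauses}

Sharpness of the threshold in $f$ comes from the concentration of $M_\LL$.

\begin{lemma}\label{lem concentration}
Let $k\ge3$, and let $m$ be admissible with $\sqrt n\ll\Delta=O(n^{1-1/k})$. If $|\LL|=f=O(\Delta)$, then there is a non-random sequence $t_n$ with $M_\LL=t_n+o_\PP(\Delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm three}]
(1) If $f=O(n^{1-1/k})$, use \eqref{eq far} and \eqref{eq z}. If $f\gg n^{1-1/k}$, then both sides of \eqref{eq profile} tend to zero.

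(2) There is a constant $c>0$ such that $z(m,f)\ge2c$ for all $f\le2\Delta$. Define
\[
f_c=\min\{f:P(m,f)<\tfrac12z(m,f)\}.
\]
Lemmas \ref{lem exchange} and \ref{lem window} (1) give $P(m,2\Delta)\le P(m_k+\Delta)+o(1)\to0$, so $f_c\le2\Delta$. By \eqref{eq far}, no subsequence can have $f_c\ll\Delta$. Thus $f_c\asymp\Delta$.

Let $|\LL|=f\le(1-\delta)f_c$, and put $g=f_c-1-f\asymp\Delta$. By \eqref{eq decomposition} and Lemma \ref{lem exchange},
\[
\PP(M_\LL>m+g)\ge P(m+g,f)\ge P(m,f_c-1)-o(1)\ge c-o(1).
\]
Lemma \ref{lem concentration} then forces $t_n\ge m+g-o(\Delta)$. Hence $M_\LL>m$ w.h.p., and \eqref{eq profile} follows from \eqref{eq decomposition}.

Next let $|\LL|=f_c$. Then $\PP(M_\LL\le m)\ge z(m,f_c)-P(m,f_c)>c$, so this time $t_n\le m+o(\Delta)$. With $g=\lfloor\delta f_c\rfloor$ we obtain
\[
P(m,f_c+g)\le P(m+g,f_c)+o(1)\le\PP(M_\LL>m+g)+o(1)\to0.
\]
Monotonicity in $f$ completes the proof.
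\end{proof}

\section{Proofs}\label{sec proofs}

Sections \ref{sec rate} and \ref{sec success} treat $k=2$. Sections \ref{sec cost}--\ref{sec concentration} treat $k\ge3$. The technical lemmas are proved in Section \ref{sec technical}.

\subsection{Proof of Lemma \ref{lem rate}}\label{sec rate}

Put $\varepsilon=d/n$, $\gamma=\Lambda/n$ and $S=\lceil2n\theta\rceil$. By \eqref{eq assumptions} and \eqref{eq scales},
\[
\gamma\to0,\qquad n\gamma^3\to\infty,\qquad|\varepsilon|+\theta=O(\gamma),\qquad f\asymp n\theta\gamma,\qquad I\asymp f\theta\asymp n\theta^2\gamma.
\]
As $\liminf I>0$, we get $n\theta\to\infty$. Thus $S\sim2n\theta\ll n$, and
\begin{equation}\label{eq fluctuation}
f^2/S\asymp(In\gamma^3)^{1/2}\to\infty.
\end{equation}
In particular $f\to\infty$, so $1/n=o(\theta\gamma)$. All error terms below are uniform over the first $2S$ steps.

\subsubsection*{Changing the measure}

In $\Phi^t$ each clause is present independently with probability $p=1-e^{-\rho t}$, and $2np=1-\varepsilon+O(1/n)$. Put $q=1-p$. Let $A_r$ and $U_r$ be the numbers of active literals and untouched variables after $r$ steps of unit propagation. Then $A_r+U_r=n-r$. Given the past, with $A_{r-1}\ge1$ and $U_{r-1}=U$, the probability that step $r$ has no conflict and activates exactly $j$ literals is
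\begin{equation}\label{eq step}
q^{A_{r-1}-1}\binom Uj(2pq)^jq^{2(U-j)}=q^{n-r}\binom Uj(2p)^jq^{U-j}.
\end{equation}
For $0\le r\le2S$ define $y_r=2-q^{S-r}$. Then $y_r=1+O(\theta)$, $y_S=1$ and $y_{r-1}=qy_r+2p$. Moreover,
\begin{equation}\label{eq theta r}
\theta_r:=\log y_r=\theta(1-r/S)+o(\theta),\qquad\theta_{r-1}=\theta_r+O(1/n).
\end{equation}
Put $\pi_r=2p/y_{r-1}$, so that $1-\pi_r=qy_r/y_{r-1}$. Let $\QQ$ be the law of the Markov chain $(U_r)_{r\le2S}$ with $U_0=n-f$ and
\[
U_{r-1}-U_r\mid U_{r-1}\sim\text{Binomial}(U_{r-1},\pi_r).
\]
Under $\QQ$ we put $A_r=n-r-U_r$ and $\zeta=\inf\{r:A_r=0\}$. Note that $A_r$ decreases by at most one per step.

The ratio of \eqref{eq step} to the corresponding $\QQ$-probability is $q^{n-r}y_{r-1}^{U_{r-1}}y_r^{-U_r}$. The product of these ratios over $r\le s$ telescopes. If $A_s=0$ or $s=S$, it equals the non-random number
\[
w_s=y_0^{\,n-f}\,y_s^{-(n-s)}\prod_{r=1}^sq^{n-r}.
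\]
Summing over paths gives
\begin{align}
\PP(\text{no conflict in the first $S$ steps})&=\EE_\QQ[w_{\min\{\zeta,S\}}],\label{eq upper}\\
\PP(\text{success after exactly $s$ steps})&=w_s\,\QQ(\zeta=s),\qquad(s\le2S).\label{eq lower}
\end{align}

\subsubsection*{The upper bound}

We have $\log w_0=-f\theta_0=-f\theta+o(I)$. Also $qy_{r-1}/y_r=q^2+2pqe^{-\theta_r}=1-2p(1-e^{-\theta_r})+O(n^{-2})$. Hence
\begin{align*}
\log\frac{w_r}{w_{r-1}}&=\theta_{r-1}+(n-r)\log\frac{qy_{r-1}}{y_r}
=\theta_r-\Big(1-\frac rn\Big)(1-\varepsilon)(1-e^{-\theta_r})+O(1/n)\\
&=\theta_r\Big(\varepsilon+\frac rn+\frac{\theta_r}2\Big)+o(\theta\gamma).
\end{align*}
Insert \eqref{eq theta r} and $r/n=2\theta r/S+o(\theta)$, and sum over $r\le s$. This gives
\begin{equation}\label{eq weights}
\log w_s=-f\theta+2n\theta^2\int_0^{s/S}(1-v)\Big(\varepsilon+\frac{1+3v}2\,\theta\Big)dv+o(I).
\end{equation}
By \eqref{eq scales}, the second factor of the integrand is positive and of order $\gamma$ on $[0,2]$. The main term is therefore largest at $s=S$, where it equals $-f\theta+d\theta^2+n\theta^3=-I$. Now \eqref{eq upper} yields $\PP((\Phi^t)_\LL\in\SAT)\le e^{-I+o(I)}$.

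\subsubsection*{The lower bound}

Put $b_r=\prod_{i\le r}(1-\pi_i)$. As $\pi_i\sim1/n$, we have $b_r=1-r/n+o(\theta)$. Under $\QQ$, the variable $U_r$ is $\text{Binomial}(n-f,b_r)$. Since $f/n\le\gamma^2$,
\[
\EE_\QQ[A_r-A_{r-1}]=(n-f)b_{r-1}\pi_r-1=-\Big(\varepsilon+\frac rn+\theta_r\Big)+o(\gamma).
\]
Summing, and using $A_0=f=2n\theta(\varepsilon+\frac32\theta)$, we find
\[
\EE_\QQ[A_r]=2n\theta\int_{r/S}^1\big(\varepsilon+(1+v)\theta\big)\,dv+o(f).
\]
Fix $\delta\in(0,\frac12)$. The integrand is of order $\gamma$. So for some $c>0$ this mean is at least $c\delta f$ for $r\le(1-\delta)S$, and at most $-c\delta f$ for $r=\lfloor(1+\delta)S\rfloor$. The process $U_r/b_r$ is a $\QQ$-martingale whose variance at time $2S$ is $O(S)$. By Doob's inequality and \eqref{eq fluctuation}, $\max_{r\le2S}|A_r-\EE_\QQ[A_r]|/f\to0$ in $\QQ$-probability. Therefore $\QQ(|\zeta-S|\le\delta S)\to1$.

Let $|s-S|\le\delta S$. Then \eqref{eq weights} gives $\log w_s\ge-(1+O(\delta)+o(1))I$. Condition on success after $s$ steps. The sub-formula on the $N=n-s$ untouched variables consists of a Poisson number of independent uniform clauses. The mean of this number is
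\[
t\,\frac{N(N-1)}{n(n-1)}\le N(1-\varepsilon)(1-\theta)\le N(1-c'\gamma)
\]
for some $c'>0$, by \eqref{eq scales}. Since $N\gamma\gg N^{2/3}$, Fact \ref{fact two} (1) shows that the sub-formula is satisfiable w.h.p., uniformly in $s$. Summing \eqref{eq lower} over these $s$ gives
\[
\PP\big((\Phi^t)_\LL\in\SAT\big)\ge(1-o(1))\exp\big(-(1+O(\delta)+o(1))I\big).
\]
As $\liminf I>0$ and $\delta$ is arbitrary, the lemma follows.\qed

\subsection{Proof of Lemma \ref{lem success}}\label{sec success}

Choose $t=n+O(n^{2/3})$ such that $\Pi(t)\ge m$ w.h.p. Conflicts are preserved when clauses are added, so it suffices to consider $\Phi^t$. With $p=1-e^{-\rho t}$ we have $2np=1+O(n^{-1/3})$. Choose integers $R\to\infty$ with $f^2\ll R\ll n^{2/3}$.

The numbers of literals activated in successive steps are dominated by independent $\text{Binomial}(2n,p)$ variables $\xi_1,\xi_2,\dotsc$. So while the algorithm runs, the number of active literals after step $r$ is at most $V_r=f+\sum_{i\le r}(\xi_i-1)$. Both $f$ and $R(2np-1)$ are $o(\sqrt R)$. By the invariance principle, $(V_{\lfloor vR\rfloor}/\sqrt R)_{v\in[0,1]}$ converges to a standard Brownian motion, whose minimum is almost surely negative. Hence the algorithm stops within $R$ steps w.h.p.

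For $r<R$, the probability of a conflict in step $r+1$ is at most $p\,\EE|V_r|+np^2=O(\sqrt R/n)$. The probability of a conflict within $R$ steps is thus $O(R^{3/2}/n)=o(1)$.\qed

\subsection{The cost of one clause}\label{sec cost}

From now on $k\ge3$. We need a family of models that is closed under fixing a variable. Let $N\le n$, $\nu=(\nu_1,\dotsc,\nu_k)\in[0,\infty)^k$ and $0<W\le H$. The \emph{mixed process} $(\Psi^t)_{0\le t\le W}$ with parameters $(N,\nu)$ and horizon $W$ lives on the variables $[N]$. At time zero, each clause of length $j$ has a $\text{Poisson}(\nu_j)$ number of copies. During $(0,W]$, each $k$-clause arrives at rate $\rho$. All of this is independent. We write $\EE_{N,\nu}$ and $\VV_{N,\nu}$ for the mean and variance in this model.

Let $X$ be the first time at which $\Psi^t$ is unsatisfiable, or $W$ if there is no such time. We call $X$ the \emph{lifetime}. For a clause or a collection of clauses $C$, let $X(C)$ be the lifetime of $(\Psi^t\wedge C)_{t\le W}$. The \emph{cost} of a clause $C$ is $D(C)=X-X(C)$. Since each literal of $C$ implies $C$,
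\begin{equation}\label{eq min}
0\le D(C)\le\min_{\ell\in C}D(\ell).
\end{equation}
The parameters are called \emph{sparse} if
\begin{equation}\label{eq sparse}
N\ge\tfrac34n,\qquad\nu_k\le\rho H,\qquad\nu_j\le\frac{n^{1-j}}{\log n}\quad(j<k).
\end{equation}

\begin{lemma}\label{lem cost}
There is $K=K(k)$ such that for all large $n$, all sparse $(N,\nu)$, all $W\in(0,H]$, every clause $C$ on $[N]$ and $a\in\{1,2\}$,
\[
\EE_{N,\nu}[D(C)^a]\le K\big(1+W^a(\nu_1+\nu_2)\big).
\]
\end{lemma}

\begin{proof}
Fix $a$ and $W$. By symmetry, the law of $D(C)$ depends only on $|C|$. By \eqref{eq min}, it is enough to bound $u(N,\nu):=\EE_{N,\nu}[D(\ell)^a]$, where $\ell$ is a literal.

\smallskip
\emph{Step 1: a longer clause is much cheaper than a literal.} Fix $\kappa\in(0,1)$. We claim that there is a constant $K_\kappa$ such that for large $n$, all $N\ge n/2$ and all $\nu$,
\begin{equation}\label{eq step 1}
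\EE_{N,\nu}[D(C)^a]\le K_\kappa+\kappa\,u(N,\nu),\qquad(|C|\ge2).
\end{equation}
Say that $\ell$ is \emph{blocked} at time $t$ if $\Psi^t\wedge\ell$ is unsatisfiable. Let $\sigma$ be the first time at which at least $\kappa N$ literals are blocked, or $W$ if there is no such time. This is a stopping time. An unsatisfiable formula blocks every literal, so $\sigma\le X$.

If $\sigma<X$, then $\Psi^\sigma$ is satisfiable, so the literals blocked at time $\sigma$ lie on distinct variables. Any $k$-clause made of these literals renders the formula unsatisfiable. Such clauses arrive at total rate at least $\rho\binom{\lceil\kappa n/2\rceil}k$, which exceeds some constant $c_\kappa>0$. By the strong Markov property, $X-\sigma$ is stochastically dominated by an exponential variable of rate $c_\kappa$. Hence $\EE_{N,\nu}[(X-\sigma)^a]\le K_\kappa$.

Call $\ell$ \emph{early} if $X(\ell)<\sigma$. All early literals are blocked together at some time before $\sigma$, so there are fewer than $\kappa N$ of them. Every other literal has $D(\ell)\le X-\sigma$. Take $C$ uniformly among the clauses of its length, independently of the process, and list its literals $\ell_1,\ell_2,\dotsc$ in random order. By \eqref{eq min},
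\[
D(C)^a\le(X-\sigma)^a+D(\ell_1)^a\,\mathbf 1\{\ell_2\text{ is early}\}.
\]
Given the process and $\ell_1$, the literal $\ell_2$ is early with probability at most $\kappa N/(2N-2)\le\kappa$. This proves \eqref{eq step 1}.

\smallskip
\emph{Step 2: a literal costs no more than the clauses it shortens.} Let $\ell$ be the positive literal on the variable $N$. The clauses that avoid this variable form a mixed process $\widetilde\Psi$ with parameters $(N-1,\nu)$ and lifetime $\widetilde X\ge X$. Take the clauses of $\Psi^W$ of length at least two that contain $-\ell$, and delete $-\ell$ from each. The resulting collection $\eta$ is independent of $\widetilde\Psi$. It is a Poisson process in which a clause of length $j$ on $[N-1]$ has intensity $\hat\nu_j$, where
\[
\hat\nu_j=\nu_{j+1}\quad(j\le k-2),\qquad\hat\nu_{k-1}=\nu_k+\rho W,\qquad\hat\nu_k=0.
\]
The unit clause $-\ell$ is present with probability at most $\nu_1$. If it is absent, then any solution of $\widetilde\Psi^t\wedge\eta$ becomes a solution of $\Psi^t\wedge\ell$ on setting $\ell$ to true. In that case $D(\ell)\le Z:=\widetilde X-\widetilde X(\eta)$. Thus $u(N,\nu)\le W^a\nu_1+\EE[Z^a]$.

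For $s\in[0,1]$, let $\eta_s$ be independent of $\widetilde\Psi$, with $s$ times the intensity of $\eta$. Then $\widetilde\Psi\wedge\eta_s$ is a mixed process with parameters $(N-1,\nu+s\hat\nu)$. Let $D_s(C)$ be the cost of $C$ in this process, and let $\Gamma\ge\sum_C\hat\nu_{|C|}$, where sums run over the clauses on $[N-1]$. Apply Fact \ref{fact Poisson} conditionally on $\widetilde\Psi$:
\[
\EE[Z\mid\widetilde\Psi]=\int_0^1\sum_C\hat\nu_{|C|}\,\EE[D_s(C)\mid\widetilde\Psi]\,ds,\qquad
\VV(Z\mid\widetilde\Psi)\le\sum_C\hat\nu_{|C|}\,\EE[D_1(C)^2\mid\widetilde\Psi].
\]
By the Cauchy--Schwarz inequality, $\EE[Z\mid\widetilde\Psi]^2\le\Gamma\int_0^1\sum_C\hat\nu_{|C|}\,\EE[D_s(C)^2\mid\widetilde\Psi]\,ds$. Taking expectations, we obtain for both values of $a$ that
\begin{equation}\label{eq step 2}
u(N,\nu)\le W^a\nu_1+(1+\Gamma)\sup_{s\in[0,1]}\sum_C\hat\nu_{|C|}\,\EE_{N-1,\nu+s\hat\nu}[D(C)^a].
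\end{equation}

\smallskip
\emph{Step 3: iteration.} Call the pairs $(N-1,\nu+s\hat\nu)$, $s\in[0,1]$, the \emph{successors} of $(N,\nu)$. Call parameters \emph{weakly sparse} if $N\ge n/2$, $\nu_k\le\rho H$ and $\nu_j\le2n^{1-j}/\log n$ for $j<k$. Since $\rho H=O(n^{1-k})$, there is $B=B(k)\ge1$ such that weakly sparse parameters have $\hat\nu_j\le Bn^{-j}$ for all $j$. We can thus take $\Gamma=2^kB$.

Put $J=\lceil3\log_2n\rceil$. Start from sparse $(N,\nu)$, and let $(N-i,\nu^{(i)})$, $0\le i\le J$, be any chain of successors. By induction, $\nu_k^{(i)}=\nu_k$ and $\nu_j^{(i)}\le\nu_j+iBn^{-j}$, and every member of the chain is weakly sparse. Because $k\ge3$, we have $\hat\nu_1=\nu_2$. This has two consequences. First,
\begin{equation}\label{eq units}
\nu_1^{(i)}\le\nu_1+i\nu_2+Bi^2n^{-2}.
\end{equation}
Second, along the chain the unit clauses have total weight at most $2n\nu_2^{(i)}\le4/\log n$ in the sum in \eqref{eq step 2}.

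Use \eqref{eq step 1} for the longer clauses in that sum, with $\kappa=1/(4\Gamma(1+\Gamma))$. For large $n$ we have $(1+\Gamma)(4/\log n+\Gamma\kappa)\le\frac12$. With $K'=\Gamma(1+\Gamma)K_\kappa$, we get for $i<J$ that
\[
u(N-i,\nu^{(i)})\le K'+W^a\nu_1^{(i)}+\tfrac12\sup u(N-i-1,\nu^{(i+1)}),
\]
where the supremum is over all successors. Iterate $J$ times, and use \eqref{eq units} and the trivial bound $u\le W^a\le H^2$:
\[
u(N,\nu)\le\sum_{i\ge0}2^{-i}\Big(K'+W^a(\nu_1+i\nu_2)+Bi^2\frac{H^2}{n^2}\Big)+\frac{H^2}{2^J}\le K\big(1+W^a(\nu_1+\nu_2)\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem moments}
There is $K=K(k)$ such that for all large $n$, all $W\in(0,H]$, and all sparse $(N,\nu)$ and $(N,\nu')$ with $\nu\le\nu'$ coordinate-wise,
\begin{align}
\EE_{N,\nu}[X]-\EE_{N,\nu'}[X]&\le K(1+W\nu_1')\sum_{j=1}^kn^j(\nu_j'-\nu_j),\label{eq mean}\\
\VV_{N,\nu}(X)&\le Kn\big(1+W^2(\nu_1+\nu_2)\big).\label{eq variance}
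\end{align}
\end{lemma}

\begin{proof}
By Fact \ref{fact Poisson}, the left side of \eqref{eq mean} equals
\[
\int_0^1\sum_C\big(\nu'_{|C|}-\nu_{|C|}\big)\,\EE_{N,\nu+s(\nu'-\nu)}[D(C)]\,ds.
\]
There are at most $(2n)^j$ clauses of length $j$, and $W\nu_2'\le1$ by \eqref{eq sparse}. Now apply Lemma \ref{lem cost} with $a=1$.

For \eqref{eq variance}, view the mixed process as a Poisson process of pairs (clause, time). Its total intensity is $O(n)$. Inserting a clause $C$ at any time lowers $X$ by an amount between $0$ and $D(C)$. Apply Fact \ref{fact Poisson} and Lemma \ref{lem cost} with $a=2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem shift}}

Put $N=n-f$ and $W=H$. The free clauses of $(\Phi^t)_{t\le H}$ form a mixed process with parameters $(N,0)$. Its lifetime $X^\circ$ is at least $\min\{T,H\}$. Now insert at time zero all the shortened clauses that arrive during $[0,H]$. This gives a mixed process with parameters $(N,\nu')$, where $\nu'_k=0$ and
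\begin{equation}\label{eq short}
\nu_j'=\binom f{k-j}\rho H,\qquad n^j\nu_j'=O\big(n(f/n)^{k-j}\big),\qquad(j<k).
\end{equation}
Its lifetime satisfies $X^\bullet\le\min\{T_\LL,X^\circ\}$. The parameters are sparse, since $f/n=O(n^{-1/k})$.

Let $\nu$ be $\nu'$ with its first coordinate replaced by zero, and put $h=n(f/n)^{k-1}\le f$. Apply \eqref{eq mean} first from $0$ to $\nu$ and then from $\nu$ to $\nu'$. This gives
\[
\EE[X^\circ-X^\bullet]=O(f)+O\big((1+h)h\big)=O(f),
\]
because $2k-3\ge k$ implies $h^2=fn(f/n)^{2k-3}\le fn(f/n)^k=O(f)$.

Consider the bounded stopping times $\tau=\min\{T,H\}$ and $\tau'=\min\{\tau,T_\LL\}$. They satisfy $\tau-\tau'\le X^\circ-X^\bullet$. By optional sampling,
\[
\EE[\Pi(\tau)-\Pi(\tau')]=\EE[\tau-\tau']=O(f).
\]
On $\{T\le H\}$ we have $\Pi(\tau)-\Pi(\tau')=\max\{M-M_\LL,0\}$. Markov's inequality and \eqref{eq clock} finish the proof.\qed

\subsection{Proof of Lemma \ref{lem concentration}}\label{sec concentration}

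Put $W=\Delta\log n$, $s_0=m_k-W/2$ and $s_1=s_0+W$. Since $m\le m_k\le H/4$ and $W\ll n$, we have $0\le s_0<s_1\le H$.

We first show that $s_0<T_\LL\le s_1$ w.h.p. Lemmas \ref{lem window} (1) and \ref{lem shift} give $M_\LL\ge m_k-O_\PP(\Delta)$. Together with \eqref{eq clock}, this gives the lower bound. For the upper bound, note that falsified clauses arrive at total rate $\rho\binom fk=O(1/n)$, independently of $T_\LL$. Hence
\[
e^{-O(1)}\,\PP(T_\LL>s_1)=\PP\big((\Phi^{s_1})_\LL\in\SAT\big)\le\PP(T>s_1)\to0,
\]
by Lemma \ref{lem window} (1) and \eqref{eq clock}. So $T_\LL-s_0$ agrees w.h.p.\ with its projection $Y$ onto $[0,W]$.

Restart the clock at $s_0$, and consider two mixed processes on the $n-f$ remaining variables, with horizon $W$. Both use the free clauses of $\Phi^{s_0+t}$ at time $t$. The first also has, from the start, the shortened clauses of length at least two that arrived by time $s_0$. The second has, from the start, all shortened clauses that arrive by time $s_1$. Their lifetimes $X$ and $X'$ satisfy $X'\le Y\le X$. Their parameters $\nu\le\nu'$ are given by
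\[
\nu_k=\nu_k'=\rho s_0,\qquad\nu_1=0,\qquad\nu_j=\binom f{k-j}\rho s_0\ \ (2\le j<k),\qquad\nu_j'=\binom f{k-j}\rho s_1\ \ (1\le j<k).
\]
They are sparse, as in \eqref{eq short}. Using $f=O(\Delta)$ and $\Delta/n=O(n^{-1/k})$, we find
\[
\sum_{j\ge2}n^j(\nu_j'-\nu_j)=O\Big(\frac{W\Delta}n\Big),\qquad n\nu_1'=O\Big(\frac{\Delta^2}n\Big),\qquad W\nu_1'=O(\log n),\qquad\nu_2=O\Big(\frac\Delta{n^2}\Big).
\]
Lemma \ref{lem moments} now gives
\[
\EE[X-X']=O\Big(\frac{\Delta^2\log^2n}n\Big)=o(\Delta),\qquad\VV(X)=O\Big(n+\frac{\Delta^3\log^2n}n\Big)=o(\Delta^2).
\]
Hence $Y=\EE[X]+o_\PP(\Delta)$. By \eqref{eq clock}, $M_\LL=\Pi(T_\LL)=s_0+\EE[X]+o_\PP(\Delta)$.\qed

\subsection{Proof of technical lemmas}\label{sec technical}

\begin{proof}[Proof of Lemma \ref{lem exchange}]
Start from a consistent set $\LL$ of size $f$. For $i=1,\dotsc,g$, add to the set the first literal of $C_{m+i}$ whose variable is not yet fixed. If there is none, call the step a failure and add the smallest positive literal whose variable is not yet fixed. Each step fails with probability at most $((f+g)/n)^k$.

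The final set $\LL'$ is consistent, has size $f+g$, and is independent of $C_1,\dotsc,C_m$. So $(C_1\wedge\dotsb\wedge C_m)_{\LL'}$ is satisfiable with probability $P(m,f+g)$. If it is satisfiable and no step failed, then $(C_1\wedge\dotsb\wedge C_{m+g})_\LL$ is satisfiable too.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem window}]
(1) The variable $\tau=\min\{T,H\}$ is the lifetime of the mixed process with parameters $(n,0)$ and horizon $H$. So $\VV(\tau)=O(n)$ by \eqref{eq variance}, and \eqref{eq clock} gives $M=\EE[\tau]+O_\PP(\sqrt n)$. Since $m_k+1$ is a median of $M$, also $m_k=\EE[\tau]+O(\sqrt n)$.

(2) We follow the idea of \cite{Wil02}. Call one of the clauses $C_1,\dotsc,C_H$ \emph{isolated} if it shares no variable with the others. The number $Q$ of isolated clauses has mean $(c+o(1))H$, where $c=\exp(-k^2H/n)\in(0,1)$ is a constant. Resampling one clause changes $Q$ by at most $2k+1$. By the bounded differences inequality, $Q/H\to c$ in probability.

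Condition on the ordered list of the isolated clauses and on the ordered list of the other clauses. By exchangeability, the positions of the non-isolated clauses form a uniform subset of $[H]$ of size $H-Q$. Isolated clauses have no effect on satisfiability. So either the conditioning forces $M>H$, or $M$ is the position of the $r$th non-isolated clause, for an $r$ determined by the conditioning.

In the second case, $M=i$ requires that exactly $r$ of the first $i$ clauses be non-isolated. This count is hypergeometric. When $i/H$ and $Q/H$ are bounded away from $0$ and $1$, Stirling's formula shows that its largest point probability is $O(n^{-1/2})$. As $m\asymp n$ and $m\le H/4$, this applies to all $m<i\le m+g$. Therefore
\[
P(m)-P(m+g)=\PP(m<M\le m+g)=O(g/\sqrt n)+o(1)\to0.\qedhere
\]
\end{proof}

\end{document}
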